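# The Cost of Small Column Degree in Covariance Recovery from Compressed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows a sensing matrix $A\in\{0,\pm1\}^{d\times p}$ with at most $\delta$ nonzero entries per column needs for recovering a covariance matrix $\Sigma$ from $A\Sigma A^T$. The covariance has at most $\Delta\ge2$ nonzero entries per row, the sensing matrix is drawn independently of it, and $k^2=p\Delta$. The density evolution design of Sethuraman, Zhang and Fekri prescribes $d\asymp k\sqrt{\log(p/k)}$ for every $\delta$. We show that, for recovery with small constant relative $\ell_1$ error and $3\le\delta\le c\sqrt{\log(p/k)}$, the correct order is
$$d\asymp\delta\,k\,(p/k)^{1/\delta^2}.$$
The lower bound holds for every decoder, and $\ell_1$ minimization attains it. Thus the prescribed compression requires column degree of order $\sqrt{\log(p/k)}$, and this degree suffices. Once $\delta$ exceeds a large absolute constant, $\ell_1$ minimization is exact with a polylogarithmic factor more rows. The corresponding statement for $\delta=2$ is false. The lower bound extends to irregular designs, preferential designs and causal graph recovery.

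## 1 Introduction

Suppose that a random vector $x\in\mathbb R^p$ with sparse covariance $\Sigma$ is observed only through
$$y=Ax,\qquad A\in\mathbb R^{d\times p}.$$
The covariance of $y$ is $\Sigma_Y=A\Sigma A^T$, and we wish to recover $\Sigma$ from it. A design has two basic costs. One is the number $d$ of sensors. The other is the column degree $\delta$, the number of sensors to which a variable is connected.

Sethuraman et al. (2022) choose the degree distributions of a ternary matrix $A$ by applying density evolution (DE) to the factor graph of $A\otimes A$. For regular designs their constraints involve only the ratio $d/p$. They therefore suggest that the same compression is available at every column degree. We show that it is not, and we find the trade-off.

A heuristic explains the answer. Each entry of $\Sigma$ contributes to $\delta^2$ entries of $\Sigma_Y$. If $\Sigma$ has $k^2$ nonzero entries, a fraction $f\approx\delta^2k^2/d^2$ of $\Sigma_Y$ is nonzero. About $p^2f^{\delta^2}$ zero entries of $\Sigma$ then see only nonzero measurements. Equating this number with $k^2$ gives $d=\delta k(p/k)^{1/\delta^2}$.

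Attaining this value raises two difficulties. First, the factor graph is full of short cycles, and its $p^2$ variable nodes are wired by only $\delta p$ random choices. Second, the exponent is lost if the analysis wastes even one of the $\delta^2$ measurements of a typical entry.

### 1.1 Related Work

**Compressed covariance recovery.** The closest rigorous result is due to Dasarathy et al. (2015). They show that $\ell_1$ minimization recovers a fixed matrix with at most $\Delta$ nonzero entries per row and column, using a random binary $A$ with $d=O(\sqrt{p\Delta}\log p)$ and $\delta=O(\log p)$. We use the same signal class and decoder, and ask what happens at smaller degrees. The DE method of Sethuraman et al. (2022) extends that of Zhang et al. (2022) for vectors.

**Sensing with sparse columns.** Nelson and Nguyen (2013) prove lower bounds on the column sparsity of restricted isometries. Closer to our problem is group testing in which each item joins at most $D$ tests. There the quantity $Ds(N/s)^{1/D}$, for $s$ defectives among $N$ items, appears in the bounds of Gandikota et al. (2019) and Gebhard et al. (2022). Our lower bound adapts the counting idea behind this expression. Our upper bounds show that it is attained with $D=\delta^2$, despite the Kronecker constraint and the cancellations of signed signals.

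**Borrowed techniques.** The approximate recovery argument is modeled on the definite defectives algorithm of Aldridge et al. (2014). For exact recovery we use dual certificates (Fuchs, 2004), the passage from expansion to an $\ell_1$ isometry (Berinde et al., 2008), and the device of examining the first large cluster of a growth process (Aizenman and Lebowitz, 1988).

### 1.2 Contributions

Write $d_\delta=\delta k(p/k)^{1/\delta^2}$.

1. For $\delta\le c\sqrt{\log(p/k)}$, every ternary design and every decoder need $\Omega(d_\delta)$ rows, even for approximate recovery. Versions of this bound hold for high-priority blocks and for causal graphs.
2. For all $\delta\ge3$ in this range, $O(d_\delta)$ rows suffice for $\ell_1$ minimization to reach any fixed relative error.
3. For $\delta_0\le\delta\le\log p$, where $\delta_0$ is a large absolute constant, $O(d_\delta\log^{20}p)$ rows suffice for exact recovery. For $\delta=2$, exact recovery by $\ell_1$ minimization can need polynomially more than $d_\delta$ rows.

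**Organization.** Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, Section 5 treats causal graphs, and Section 6 concludes. The main proofs are in the appendices.

## 2 Problem Description

We write $\|M\|_1=\sum_{ij}|M_{ij}|$, $a_i$ for the $i$-th column of $A$, and $\mathbf I$ for the identity. A matrix is *ternary* if its entries lie in $\{0,\pm1\}$. The *degree* of a column is its number of nonzero entries. Graphs are identified with their adjacency matrices. Throughout, $D=\delta^2$, and $c,C$ are positive absolute constants that may differ between statements.

### 2.1 Covariance Recovery

Let $\mathcal S(p,\Delta)$, with $\Delta\ge2$, be the set of positive definite $p\times p$ matrices with at most $\Delta$ nonzero entries per row. Put $k^2=p\Delta$, so that
$$d_\delta=\delta\sqrt{p\Delta}\,(p/\Delta)^{1/(2D)}.$$
A decoder receives $A$ and the exact matrix $\Sigma_Y$. Our upper bounds use
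$$\min_{\hat\Sigma}\ \|\hat\Sigma\|_1\quad\text{subject to}\quad A\hat\Sigma A^T=\Sigma_Y.\tag{P1}$$
Except in Section 3.3, $A$ may be random, and a guarantee must hold for each fixed $\Sigma$.

### 2.2 The Density Evolution Design

Theorem 1 of Sethuraman et al. (2022) gives two necessary conditions for convergence of their DE recursion, and these are the constraints of their design program. For regular degrees their parameters are $a_1=p/d$ and $a_2=p^2/d^2$, so the constraints become
$$d\ge k,\qquad d^2\ge2c_0k^2\log(p/k),\tag{1}$$
with a constant $c_0$. Our results concern the sufficiency of (1) for recovery.

## 3 Limits of Sensing Matrices with Small Column Degree

All the bounds in this section follow from the difficulty of finding even half of the support.

**Theorem 1.** *Let $A$ be ternary, and let $H$ be a set of $n$ columns of degree at most $\delta$. Put $N=\binom n2$. Suppose that $s\ge1$ and*
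$$\delta^2\le c\log(N/s),\qquad d\le c\,\delta\sqrt s\,(N/s)^{1/(2\delta^2)}.$$
*Let $X$ be a uniformly random graph on $H$ with $s$ edges. If a decoder maps $AXA^T$ to a list of at most $2\delta^2s$ pairs, then the list contains at least half of the edges of $X$ with probability at most $100^{-s}$.*

### 3.1 Regular Sensing

**Corollary 1.** *Let $\delta^2\le c\log(p/k)$ and $d\le cd_\delta$. For every random ternary $A$ with column degrees at most $\delta$ and every decoder, some $\Sigma\in\mathcal S(p,\Delta)$ satisfies*
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|_1\le\|\Sigma\|_1/100\big)\le e^{-ck^2}.$$

The hard instances have equal nonzero off-diagonal entries. For exact recovery by (P1) this is immaterial, since its success depends only on the sign pattern.

### 3.2 Irregular and Preferential Sensing

**Corollary 2.** *Let $A,H,n$ be as in Theorem 1. Let $\Sigma=\mathbf I+X/p$, where $X$ is an Erdős–Rényi graph on all $p$ variables with edge probability $q$. If $qn^2\to\infty$ and*
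$$\delta^2\le c\log(1/q),\qquad d\le c\,\delta\,n\,q^{(1-1/\delta^2)/2},$$
*then every decoder recovers the block $\Sigma_{HH}$ with probability $o(1)$.*

Taking $H$ to be the high-priority variables bounds every ternary preferential design, whatever its other columns are. Taking $q=k^2/p^2$ shows that if a fraction $\alpha$ of the columns have degree at most $\delta$, then $\Omega(\alpha d_\delta)$ rows are needed. A fixed degree distribution is therefore limited by the smallest degree that it uses.

### 3.3 Real Sensing Matrices

If one matrix must work for all signals, the ternary assumption can be dropped.

**Corollary 3.** *Let $\delta^2\le c\log(p/k)$ and $\Delta\ge4\delta^2+1$. If a real matrix $A$ has column degrees at most $\delta$ and $\Sigma\mapsto A\Sigma A^T$ is injective on $\mathcal S(p,\Delta)$, then $d\ge ck(p/k)^{1/\delta^2}$.*

## 4 Design of a Sensing Matrix Attaining the Limit

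Divide $d=\delta w$ sensors into $\delta$ groups of size $w$. For each index $i\in[p]$ and each group $a$, choose a sensor $h_a(i)$ in that group, uniformly and independently. Put
$$\partial i=\{h_1(i),\dots,h_\delta(i)\},\qquad A_{ui}=\begin{cases}\pm1,&u\in\partial i,\\0,&\text{otherwise.}\end{cases}\tag{2}$$
The signs are arbitrary. They may all be positive, or be random as in the DE design.

### 4.1 Approximate Recovery

**Theorem 2.** *For every $\tau>0$ there is $C_\tau$ with the following property. Let $\delta\ge3$, $\delta^2\le\frac12\log(p/k)$ and $d\ge C_\tau d_\delta$, and draw $A$ from (2). For every $\Sigma\in\mathcal S(p,\Delta)$,*
$$\mathbb E\max_{\hat\Sigma}\|\hat\Sigma-\Sigma\|_1\le\tau\|\Sigma\|_1,$$
*where the maximum is over the solutions of (P1).*

Combine this with Markov's inequality and Corollary 1. For $3\le\delta\le c\sqrt{\log(p/k)}$, the least $d$ at which a ternary design gives relative error $1/100$ with probability $1/2$ is $\Theta(d_\delta)$, with absolute constants.

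If $\delta=t\sqrt{\log(p/k)}$, then $d_\delta=te^{1/t^2}k\sqrt{\log(p/k)}$. As $p/k\to\infty$, the order in (1) is thus achieved with $\delta\asymp\sqrt{\log(p/k)}$, and it is not achieved with any smaller order of $\delta$.

### 4.2 Exact Recovery

**Theorem 3.** *There is an absolute constant $\delta_0$ with the following property. Let $\delta_0\le\delta\le\log p$ and $d\ge d_\delta\log^{20}p$, and draw $A$ from (2). Each $\Sigma\in\mathcal S(p,\Delta)$ is the unique solution of (P1) with probability at least $1-p^{-1+o(1)}$.*

The support, signs and magnitudes of $\Sigma$ are arbitrary, and its diagonal is unknown. For fixed $\Delta$ and fixed $\delta\ge\delta_0$, ternary designs therefore need, and suffice with,
$$d=p^{\frac12+\frac1{2\delta^2}+o(1)}$$
rows for exact recovery. We have not optimized $\delta_0$. Some restriction on $\delta$ is necessary, because $d_2\asymp p^{5/8}$ for fixed $\Delta$.

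**Proposition 1.** *There is a distribution on $\mathcal S(p,3)$ such that, for every ternary $A$ with column degrees at most $2$ and $d=o(p^{2/3})$, the covariance is the unique solution of (P1) with probability $o(1)$.*

## 5 Graph Structure Recovery

Consider the model $x=W^Tx+z$ with $z\sim\mathcal N(0,\mathbf I)$ and an acyclic graph. Here $\Sigma$ determines $W$ (Peters and Bühlmann, 2014). Theorem 3 thus recovers the causal graph whenever $\Sigma\in\mathcal S(p,\Delta)$. For bounded $\Delta$ its exponent is optimal, already for graphs made of disjoint edges.

**Corollary 4.** *Let $p=2s$. Let the causal graph be a uniformly random perfect matching directed from the first $s$ variables to the last $s$, with weights $1/2$. If $A$ is ternary with column degrees at most $\delta\le c\sqrt{\log p}$ and $d\le c\delta p^{1/2+1/(2\delta^2)}$, then every decoder recovers the graph with probability at most $6^{-s}$.*

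*Proof.* The covariance is a fixed diagonal matrix plus $X/2$, where $X$ is the undirected matching. These matchings form a fraction at least $(s!)^2/(2s^2)^s\ge15^{-s}$ of all graphs with $s$ edges. By Theorem 1 the success probability is at most $(15/100)^s$. ∎

## 6 Conclusion

For ternary designs, column degree $\delta$ costs a factor $\delta(p/k)^{1/\delta^2}$ over $k$, which the DE constraints do not detect. In the ranges stated above, this is sharp up to constants for approximate recovery and up to logarithms for exact recovery. We leave open exact recovery for $3\le\delta<\delta_0$ and the removal of the logarithms in Theorem 3. We also do not know whether real entries help (P1) when the guarantee is for each fixed signal.

## Appendix A: Proofs of the Lower Bounds

**Proof of Theorem 1.** By averaging, we may assume that the decoder is deterministic. Put $t=\lceil s/2\rceil$ and $L=(N/s)^{1/D}$. For each graph on which the decoder succeeds, choose a set $G$ of $t$ of its edges that appear in the list. Encode the graph by:

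- its other $s-t$ edges;
- the integer matrix $Y=\sum_{\{i,j\}\in G,\ i<j}a_ia_j^T$, which has $\|Y\|_1\le Dt$;
- the places of $G$ in the list.

The first two items determine $AXA^T$, and hence the list. So the encoding is injective.

For $0<\theta\le1/2$, the number of possible $Y$ is at most
$$\theta^{-Dt}\Big(\sum_{z\in\mathbb Z}\theta^{|z|}\Big)^{d^2}\le\theta^{-Dt}e^{3\theta d^2}.$$
Take $\theta=10^6/L$. For small $c$, the hypotheses give $\theta\le1/2$ and $3\theta d^2\le Dt$. Also $\binom N{s-t}/\binom Ns\le(2s/N)^t$. The fraction of successful graphs is therefore at most
$$(2s/N)^t\,(eL/10^6)^{Dt}\,2^{2Ds}\le(32e/10^6)^{Dt}\le100^{-s}.\qquad∎$$

**Lemma 1.** *Let $b$ be an integer with $1\le b\le p/100$, and let $s=\lfloor pb/8\rfloor$. A fraction at least $3^{-s}$ of the graphs on $[p]$ with $s$ edges have maximum degree at most $b$.*

*Proof.* Draw the edges one at a time. At most $2s/b\le p/4$ vertices have reached degree $b$ at any stage. At least a third of all pairs are unused and avoid these vertices. ∎

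**Proof of Corollary 1.** Take $b=\Delta-1$ in Lemma 1, so that $p\Delta/17\le s\le p\Delta/8$. Let $X$ be uniform among the graphs counted there, and put $\Sigma=\mathbf I+X/\Delta\in\mathcal S(p,\Delta)$. Then $\|\Sigma\|_1\le5p/4$.

List the pairs $i<j$ with $\hat\Sigma_{ij}>1/(2\Delta)$, or output nothing if there are more than $2s$. If $\|\hat\Sigma-\Sigma\|_1\le\|\Sigma\|_1/100$, the thresholding makes at most $p\Delta/40<s/2$ mistakes. By Theorem 1 and Lemma 1, this has probability at most $(3/100)^s$ for each $A$. Average over $A$, and then fix a suitable $X$. ∎

**Proof of Corollary 2.** Condition on all edges that are not inside $H$, and on the number $s$ of edges inside $H$. With probability $1-o(1)$ we have $qN/2\le s\le2qN$. Subtract the known contributions from $\Sigma_Y$ and apply Theorem 1. ∎

**Proof of Corollary 3.** Let $\bar A$ be the $0/1$ pattern of $A$. Put $b=\lfloor(\Delta-1)/(4D)\rfloor$ and $s=\lfloor pb/8\rfloor$. We construct a decoder for $\bar A$.

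Given $\bar AX\bar A^T$, call a pair $\{i,j\}$ *covered* if the support of $\bar a_i\bar a_j^T$ lies in that of $\bar AX\bar A^T$. Output a maximal graph $F$ of covered pairs with maximum degree at most $\Delta-1$.

The matrices $a_ia_j^T+a_ja_i^T$, for $\{i,j\}\in F$, are linearly independent. Otherwise a small perturbation of $\mathbf I$ would contradict injectivity. They lie in a space of dimension at most $Ds$, so $|F|\le Ds$.

Every edge of $X$ is covered. Each one outside $F$ thus meets a vertex of degree $\Delta-1$ in $F$, and there are at most $2Ds/(\Delta-1)$ such vertices. If $X$ has maximum degree at most $b$, then $F$ misses at most $s/2$ of its edges. The decoder therefore succeeds with probability at least $3^{-s}$. Theorem 1 gives the claim, since $\delta\sqrt s\ge ck$ and $N/s\ge p/\Delta$. ∎

**Proof of Proposition 1.** Choose $\lfloor p/3\rfloor$ disjoint ordered triples $(l,i,j)$ at random. Let $X$ have the edges $\{l,i\}$ and $\{l,j\}$ of each triple, and put $\Sigma=\mathbf I+X/3$.

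Call $\{i,j\}$ *ambiguous* if $a_i+a_j=a_{i'}+a_{j'}$ for a different multiset $\{i',j'\}$. If the pair $\{i,j\}$ of some triple is ambiguous, move the corresponding weights in row and column $l$ to $i',j'$. This preserves both $\Sigma_Y$ and the $\ell_1$ norm.

Each column is a sum of two vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, so each nonzero column is an edge on $2d+1$ points. A simple graph on $n$ vertices without a four-cycle has $O(n^{3/2})$ edges (Kővári et al., 1954). Equal columns and four-cycles both give ambiguous pairs. Hence any $\alpha=Cd^{3/2}$ columns contain such a pair.

By Turán's theorem, a fraction at least $1/(2\alpha)$ of the pairs in any set of at least $p/2$ columns are ambiguous. The first $\lfloor p/6\rfloor$ triples avoid these pairs with probability at most $(1-1/(2\alpha))^{\lfloor p/6\rfloor}=o(1)$. ∎

## Appendix B: Proof of Approximate Recovery

Let $S$ be the support of $\Sigma$, which contains the diagonal. Here and in Appendix C, put $g=(\Delta/p)^{1/D}$ and $w_0=d_\delta/\delta$. Then
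$$p=\Delta g^{-D},\qquad w_0=\Delta g^{-(D+1)/2}.\tag{3}$$

In this appendix an *entry* is an ordered pair $(i,j)$. Its *cell* at *position* $(a,b)\in[\delta]^2$ is $(h_a(i),h_b(j))$. The position is *proper* unless $i=j$ and $a=b$. A cell is *occupied* if it belongs to an entry of $S$. We write $i\sim j$ for $(i,j)\in S$.

The hypothesis of Theorem 2 says that $g\le e^{-4}$. Put $\beta=1/\log(1/g)\le1/4$. An entry outside $S$ is a *suspect* if at most $\beta D$ of its cells are unoccupied.

Fix $0<\lambda\le10^{-6}$, and put $f=p\Delta/w^2$ and $\sigma=\Delta/w$. Note that
$$\tfrac{D+1}2-(2\delta-1)=\tfrac{(\delta-1)(\delta-3)}2$$
is nonnegative and grows quadratically. By (3), if $w/w_0$ exceeds a constant depending only on $\lambda$, then
$$f\le\lambda g,\qquad 6D\sigma\le(\lambda g)^{2\delta-1}.\tag{4}$$

**Lemma 2.** *Fix $(i_0,j_0)\in S$ and a proper position $(a_0,b_0)$. The corresponding cell belongs to another entry of $S$ with probability at most $4\lambda g$. It belongs to a suspect with probability at most $2\sqrt\lambda$.*

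*Proof.* The cell belongs to $(i,j)$ exactly when
$$h_{a_0}(i_0)=h_{a_0}(i),\qquad h_{b_0}(j_0)=h_{b_0}(j).\tag{5}$$
For another entry of $S$, this has probability $w^{-2}$ unless $i=i_0$, $j=j_0$ or $(i,j)=(j_0,i_0)$. In these cases it has probability at most $1/w$. The first probability is thus at most $f+3\sigma\le4\lambda g$.

For the second claim, discard the event that $i_0\ne j_0$ and $\partial i_0\cap\partial j_0\ne\emptyset$. Its probability is at most $\delta/w\le\sqrt\lambda$. To each suspect $(i,j)$ satisfying (5) we attach a record of equations, deleting positions from $[\delta]^2$ as we go. To *cross out* $(a,b)$ means to delete row $a$ and column $b$, which is at most $2\delta-1$ positions. The *weight* of a stage is the sum, over its choices of indices, of $w^{-\nu}$, where $\nu$ is the number of equations counted at that stage.

*Stage 1.* Count the nontrivial equations in (5), and declare $i,j,i_0,j_0$ used. If neither of $i,j$ is related by $\sim$ to $i_0$ or $j_0$, call the stage generic and delete $(a_0,b_0)$. Its weight is at most $p^2/w^2=fg^{-D}$.

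Otherwise the weight is at most $2p/w+4p\Delta/w^2\le6\sigma g^{-D}$. If $j=i_0$, then $i_0=j_0$ and the only nontrivial equation is $h_{a_0}(i)=h_{a_0}(j)$; cross out $(a_0,a_0)$. If $i=j_0$, cross out $(b_0,b_0)$ for the same reason. In the remaining case cross out $(a_0,b_0)$.

*Stage 2.* For each equation $h_a(i)=h_a(j)$ that holds and has not been counted, count it and cross out $(a,a)$. Each has weight $1/w\le\sigma$.

*Later stages.* Scan the positions in a fixed order. If $(a,b)$ is undeleted and its cell is occupied, pick $(i',j')\in S$ with
$$h_a(i')=h_a(i),\qquad h_b(j')=h_b(j).\tag{6}$$
Stage 2 ensures that $h_a(i)\ne h_a(j)$ and $h_b(i)\ne h_b(j)$. In particular $i'\ne j$ and $j'\ne i$.

If neither of $i',j'$ is related to a used index, call the stage generic, count both equations and delete $(a,b)$. The weight is at most $f$. Otherwise there are at most $6D\Delta$ choices. Count one equation, chosen below, and cross out $(a,b)$. The weight is at most $6D\sigma$. In both cases declare $i',j'$ used.

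In a generic stage, the left sides of (6) are distinct new variables. In a nongeneric stage, we claim that some left side is a new variable whose index is outside $\{i,j\}$, and we count that equation. Suppose not. Since row $a$ has not been crossed out, $i'$ is either $i$ or the first index of the entry of $S$ at an earlier generic stage in row $a$. Likewise $j'$ is either $j$ or the second index at an earlier generic stage in column $b$. These stages differ, because $(a,b)$ is undeleted. Now $i'\sim j'$ contradicts either genericity or $(i,j)\notin S$.

Thus every counted equation either has the form $h_a(i)=h_a(j)$, with distinct values of $a$, or introduces a new variable with index outside $\{i,j\}$. The counted equations are therefore independent.

By (4), a stage deleting $t$ positions has weight at most $(\lambda g)^t$, with an extra factor $g^{-D}$ at Stage 1. At least $(1-\beta)D$ positions are deleted in all. The types and positions of the stages can be chosen in at most $4\cdot2^\delta3^D\le5^D$ ways. A union bound over records gives
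$$5^Dg^{-D}(\lambda g)^{(1-\beta)D}\le(5e\lambda^{3/4})^D\le\sqrt\lambda.\qquad∎$$

**Proof of Theorem 2.** For $e\in S$, let $c_e$ count its proper positions whose cell belongs to another entry of $S$. Put $\Gamma=\sum_ec_e|\Sigma_e|/D$, so that $\mathbb E\Gamma\le4\lambda g\|\Sigma\|_1$. Improper positions make the positive contributions $A_{ui}^2\Sigma_{ii}$. Hence
$$\|\Sigma_Y\|_1\ge D\|\Sigma\|_1-2D\Gamma.$$
Let $\hat\Sigma$ solve (P1), and let $T$ be the set of entries that are neither in $S$ nor suspects. Summing over the occupied cells gives
$$\|\Sigma_Y\|_1\le D\|\hat\Sigma\|_1-\beta D\|\hat\Sigma_T\|_1.$$
Since $\|\hat\Sigma\|_1\le\|\Sigma\|_1$, we get $\|\hat\Sigma_T\|_1\le2\Gamma/\beta$.

Let $G$ be the set of entries of $S$ for which at least half of the proper positions have cells belonging to no other entry of $S$ and to no suspect. By Lemma 2 and Markov's inequality, each $e\in S$ lies outside $G$ with probability at most $12\sqrt\lambda$.

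Put $Z=\hat\Sigma-\Sigma$. Each $e\in G$ has at least $(D-\delta)/2\ge D/3$ cells that it shares only with entries of $T$. Summing the resulting bounds from $AZA^T=0$ gives $\|Z_G\|_1\le3\|\hat\Sigma_T\|_1$. Minimality also gives $\|Z\|_1\le2\|Z_G\|_1+2\|\Sigma_{G^c}\|_1$. Therefore
$$\|Z\|_1\le12\Gamma/\beta+2\|\Sigma_{G^c}\|_1.$$
Since $g/\beta\le1$, the right side has expectation at most $72\sqrt\lambda\,\|\Sigma\|_1$. Choose $\lambda$ accordingly. ∎

## Appendix C: Proof of Exact Recovery

We grow a set of entries on which a simple dual certificate needs correction. We then show that the components of this set are small, and correct each one separately. We may assume that $p$ is large.

### C.1 A Property of the Random Design

For $I\subseteq[p]$, let $\partial I=\bigcup_{i\in I}\partial i$ and $\ell(I)=\delta|I|-|\partial I|$. Let $r(I)$ be $|I|$ minus the number of components of the graph that $S$ induces on $I$. Put $m=\lceil\log^6p\rceil$.

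**Lemma 3.** *With probability at least $1-p^{-1+o(1)}$, every $I$ with $|I|\le m$ and $\ell(I)\ge|I|-2$ satisfies*
$$(2w_0)^{\ell(I)}\le p^{|I|+1}(\Delta/p)^{r(I)}.\tag{7}$$

*Proof.* There are at most $p^{t-r}(t\Delta)^r$ sets with $|I|=t$ and $r(I)=r$. A given one has $\ell(I)=\ell$ with probability at most $(\delta t^2/w)^\ell$. We have $r\le\ell+2$ and $w\ge2\delta m^3w_0$. So the expected number of sets with these parameters is at most $m^2p^t(\Delta/p)^r(2w_0)^{-\ell}$. This is less than $m^2/p$ when (7) fails. Sum over $(t,r,\ell)$. ∎

Assume this event from now on. Since $w_0\ge\sqrt p$, it implies
$$\ell(I)\le3|I|\qquad\text{for all }|I|\le m.\tag{8}$$
This has three consequences for any $I$ with $|I|\le m$.

**Private sensors.** By Hall's theorem, there are disjoint sets $P(i)\subseteq\partial i$ of size $\delta-3$, for $i\in I$.

**Isometry.** The sets $P(i)\times P(j)$ are disjoint, and each has at least $D-7\delta$ off-diagonal elements. At such an element, bound $|(AZA^T)_{uv}|$ below by $|Z_{ij}|$ minus the other contributions. For $Z$ supported on $I\times I$, summing gives
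$$\sum_{u\ne v}|(AZA^T)_{uv}|\ge(D-14\delta)\|Z\|_1.\tag{9}$$

**Closure.** Each $J\subseteq I$ has a superset $\bar J\subseteq I$ with $|\bar J|\le1.1|J|$ and $|\partial i\cap\partial\bar J|\le32$ for all $i\in I\setminus\bar J$. To see this, add violating indices one at a time. After $j$ additions, (8) gives $33j\le3(|J|+j)$.

### C.2 The Dual Certificate

From now on an *entry* is an unordered pair $\{i,j\}$, called a *loop* if $i=j$. Its *positions* are the $D$ pairs $(u,v)\in\partial i\times\partial j$. A position with $u\ne v$ lies on the *cell* $\{u,v\}$. Two entries are *adjacent* if they share a cell.

Let $F$ be a set of entries. A component of $F$ is *dirty* if it contains two adjacent entries of $S$, or a non-loop $\{i,j\}\in S$ with $\partial i\cap\partial j\ne\emptyset$. Otherwise it is *clean*. A position with $u\ne v$ is *dirty* if its cell belongs to a dirty component, and *empty* if its cell belongs to no entry of $F$.

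Start from $F=\emptyset$ and insert the entries of $S$ one at a time. Then, for as long as possible, insert an entry that has at least twice as many dirty positions as empty ones.

**Lemma 4.** *If $\delta\ge\delta_0$, no component of $F$ ever has more than $n_0=\lceil\log^3p\rceil$ entries.*

**Proof of Theorem 3, given Lemma 4.** Use the final $F$ to define a symmetric $d\times d$ matrix $Y$. Put $Y_{uu}=1$, and put $Y_{uv}=0$ on cells not belonging to $F$.

In a clean component, every entry outside $S$ was inserted with no empty position. Each cell $\{u,v\}$ of the component thus belongs to exactly one $\{i,j\}\in S$, say with $u\in\partial i$ and $v\in\partial j$. Put $Y_{uv}=\operatorname{sgn}(\Sigma_{ij})A_{ui}A_{vj}$.

On the cells of a dirty component, choose $Y$ so that $a_i^TYa_j=D\operatorname{sgn}(\Sigma_{ij})$ for all its entries, where $\operatorname{sgn}0=0$. The diagonal of $Y$ contributes at most $\delta$ to each equation. By (9) and duality, there is a solution with
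$$|Y_{uv}|\le\frac{D+\delta}{D-14\delta}\le\frac32,$$
and we may symmetrize it.

We now have $a_i^TYa_j=D\operatorname{sgn}(\Sigma_{ij})$ on $S$, and $|a_i^TYa_j|\le D$ on $F$. An entry outside $F$ with $z$ empty positions has fewer than $2z$ dirty ones, so it has $|a_i^TYa_j|<D$. Every feasible $\hat\Sigma$ therefore satisfies
$$D\|\Sigma\|_1=\langle A^TYA,\hat\Sigma\rangle\le D\|\hat\Sigma\|_1,$$
with equality only if $\hat\Sigma$ is supported on $F$. Different components have disjoint cells, so applying (9) to each then gives $\hat\Sigma=\Sigma$. ∎

### C.3 Proof of Lemma 4

Suppose that $E$ is the first component with more than $n_0$ entries, and let $I$ be its set of indices. An insertion merges at most $D$ components, so $|E|\le Dn_0+1$. Hence $\log^{3/2}p\le|I|\le m$.

Fix an *exploration order* of $E$ in which every entry after the first shares a cell with an earlier one. This may differ from the insertion order. An index is *known* once it appears in an explored entry, and a sensor is known once it belongs to $\partial i$ for a known $i$. Every index introduced after the first step has a known sensor, so $\ell(I)\ge|I|-2$.

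We will prove that
$$\phi:=D|I|-\tfrac{D+1}2\ell(I)-Dr(I)\le3D.\tag{10}$$
By (3) and (7), this gives $2^{|I|-2}\le p\,\Delta^{|I|-\ell(I)}g^{-\phi}\le p^6$, a contradiction.

**Step 1: classifying the entries.** In the graph that $S$ induces on $I$, let $K_0$ be the union of the components with at least three vertices. Let $K$ be its closure. There are four kinds of entries in $E$.

- An entry is *contracted* if its indices lie in $K$. The next three kinds are not contracted.
- An entry is *generic* if it is not the first, all its indices are new, and it increases $\ell$ by exactly $2$. Its only known sensors then form the cell that it shares with earlier entries, its *arrival cell*. If it is not a loop, its two sensor sets are disjoint.
- A *late loop* is a loop whose index is already known.
- All remaining entries are *exceptional*.

Let $x$ count the exceptional entries and $b$ the late loops. Let $t_1$ and $t_0$ count the uncontracted entries in $S$ and outside $S$, respectively.

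The first step of the exploration increases $D|I|-\frac{D+1}2\ell$ by at most $2D$. Later steps increase it by at most the following amounts.

| Entry | Increase |
|---|---|
| generic non-loop | $D-1$ |
| exceptional non-loop | $(D-1)/2$ |
| generic loop | $-1$ |
| exceptional loop | $-1-(D+1)/2$ |
| late loop | $0$ |
| contracted | $(D-1)/2$ per new index |

Each uncontracted non-loop of $S$ is a two-vertex component of the induced graph, and so contributes $1$ to $r(I)$. The components in $K_0$ contribute at least $\frac23|K_0|\ge0.6|K|$. It follows that
$$\phi\le(D-1)t_0-t_1+b-\tfrac{D-1}2x-\tfrac D{10}|K|+3D.\tag{11}$$

Define a bipartite multigraph $\mathcal G$ whose left nodes are the uncontracted entries. Its right nodes are their cells and a node $\star$, with every cell of a contracted entry identified with $\star$. A non-loop has one edge for each position. This edge goes to the cell of the position, or to $\star$ if $u=v$. A loop has one edge for each of its cells. Let $\xi$ be the cycle rank of $\mathcal G$, the least number of edges whose removal leaves a forest.

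**Step 2: $(D-1)t_0-t_1\le2\xi$.** Build $\mathcal G$ edge by edge in the *insertion* order, starting from $\star$. Let $o(e)$ count the edges of $e$ that go to a node already present. Counting edges and nodes gives
$$\sum_eo(e)\le t_0+t_1+\xi.$$
Put $o_1=\sum_{e\in S}o(e)$. An entry $e\notin S$ inserted with $z(e)$ empty positions has $o(e)\ge D-z(e)$.

Call a component of the growing graph *marked* if it contains $\star$ or an entry $e\in S$ with $o(e)\ge1$. The edge of a dirty position goes to a marked component. Indeed, follow a chain of adjacent entries to those that make the component of $F$ dirty. The chain reaches $\star$, or an entry with an edge to $\star$, or two entries of $S$ sharing a cell. In the last case, the later of the two has $o(e)\ge1$.

If $z(e)\ge1$, then $e$ sends at least $2z(e)$ edges to marked components. Each of these after the first either merges two marked components or raises the cycle rank. There are at most $o_1$ such mergers in total. Hence $\sum z(e)\le o_1+\xi$, and
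$$t_0+t_1+\xi\ge o_1+Dt_0-\sum z(e)\ge Dt_0-\xi.$$

**Step 3: $b\le C\delta(x+|K|)$.** Return to the exploration order. Let $J$ be the closure of the union of $K$ and the indices of exceptional entries, and put $U=\partial J$. Then $|J|\le1.1(|K|+2x)$.

Every index outside $J$ is introduced by a generic entry. Call it *special* if one of its sensors that was new at that step lies in $U$. There are at most $|U|$ special indices.

We claim that if a late loop $\{i,i\}$ with $i\notin J$ shares a cell $\{u,v\}$ with an earlier entry, then $u,v\in U$ and $i$ is special. The index $i$ was introduced by a generic non-loop, at which one of $u,v$ was new. The first entry $e'$ with the cell $\{u,v\}$ comes after that step. At that time $u$ and $v$ are known, but they do not form an earlier cell, so $e'$ is not generic. If $e'$ is contracted or exceptional, then $u,v\in U$. If $e'$ is another late loop, its index was introduced after $i$, by a non-loop, with two known sensors. That index lies in $J$, so again $u,v\in U$. This proves the claim, and it gives $b\le|J|+|U|$.

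**Step 4: $\xi\le C\delta(x+|K|)$.** Let $Q$ be the set of uncontracted entries with an index in $J$, and call the other uncontracted entries *outer*. An index belongs to at most one generic entry and one late loop, so $|Q|\le x+2|J|$. Delete the following edges of $\mathcal G$.

- For each outer entry with a special index, delete the edges at positions in $U\times U$. There are at most $2|U|$ such entries, and each loses at most $32^2$ edges.
- For each $\{i,j\}\in Q$, delete the edges at positions outside $P(i)\times P(j)$, the edges to $\star$, and the arrival edge if the entry is generic. These number at most $6\delta+33\delta+1$. Here we use that one index lies outside $K$, and so has at most $32$ sensors in $\partial K$.

At most $C\delta(x+|K|)$ edges are deleted. We show that a forest remains. Call the surviving arrival edges *upward*. Only outer generic entries have them.

Consider a surviving edge of an outer entry that is not upward. Its position contains a sensor that was new when the corresponding index was introduced. If the position were in $U\times U$, that index would be special and the edge deleted. So the edge goes to a cell not contained in $U$, and in particular not to $\star$. Its entry is the first one containing this cell, by genericity or by the claim in Step 3.

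A surviving edge from $Q$ to a cell not contained in $U$ comes from a generic entry, which is again the first containing that cell. A cell contained in $U$ has at most one surviving edge from $Q$, because the sets $P(i)$ are disjoint. Thus every right node has at most one surviving edge that is not upward, and every left node has at most one upward edge.

On a cycle, both bounds would be attained at every node. All entries of the cycle would then be outer and generic. Following an upward edge and then the next edge would always lead to an earlier entry, which is impossible. So a forest remains.

**Conclusion of the proof.** Substituting Steps 2–4 into (11) gives
$$\phi\le C\delta(x+|K|)-\tfrac{D-1}2x-\tfrac D{10}|K|+3D.$$
Since $D=\delta^2$, this is at most $3D$ when $\delta$ exceeds an absolute constant $\delta_0$. This proves (10) and the lemma. ∎
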